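\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\pU}{\hat p^{\pi_U}}
\newcommand{\pp}{\hat p^{\pi}}
\newcommand{\RKL}{R_{\mathsf{KL}}}

\title{The Random Walk That Decides Predictive Admissibility\\
When Data and Target Have Different Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An observation and a future variable share an unknown location in $\R^d$ and have noise densities $f$ and $g$. We ask which Markov process decides whether the uniform-prior predictive density is admissible under Kullback--Leibler loss. For regularly varying densities, admissibility is equivalent to recurrence of the walk with jump density proportional to $f^2/(f*g)$. The walk driven by the predictive kernel and Eaton's chain can both give the wrong answer. For stable noise with indices $\alpha$ and $\beta$ the condition is $d\le\min\{2,\max(\alpha,2\alpha-\beta)\}$, so a noisier target can remove the Stein effect. No target can remove it if $\alpha\le d/2$, or if $d\ge3$, where $f$ may be arbitrary. We also determine exactly which power priors give admissible predictive densities. When $\beta<\alpha$ and $d$ is large, a new critical exponent appears. It solves a quadratic equation, and the prior at this exponent gives an inadmissible rule.
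\end{abstract}

\noindent\textbf{Keywords:} Predictive density estimation, Admissibility, Recurrence, Stable distributions, Deconvolution, Harmonic priors.

\section{Introduction\label{sec:intro}}

Since \citet{Brown71}, admissibility of a formal Bayes rule has been associated with recurrence of a Markov process. For prediction under logarithmic score in infinitely divisible location models, \citet{TM23,TM26} propose that the relevant process is the one whose transition density is the predictive density itself. In their setting the observation and the target have the same law. The predictive kernel then coincides with the chain of \citet{Eaton92}, which is built from the likelihood and the prior and ignores the target.

The two processes separate as soon as the target has its own noise, for instance when a measurement from one instrument is used to forecast the reading of another. If the noise densities $f$ and $g$ are symmetric and infinitely divisible, the uniform-prior predictive density is still the transition density of a symmetric L\'evy process, with step density $f*g$. Eaton's chain has step density $f*f$. One can be recurrent while the other is transient. Which of them decides admissibility?

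Our first result is that neither does. For regularly varying densities, the uniform-prior rule is admissible if and only if the walk with jump density proportional to $f^2/(f*g)$ is recurrent. When the target has heavier tails than the data, this walk has \emph{lighter} tails than both candidates. In the plane, for example, the uniform-prior rule based on a $3/2$-stable observation is inadmissible for a $3/2$-stable target, but admissible for a Cauchy target.

Our second result shows how far this can go. In dimension $d\ge3$ the uniform-prior rule is inadmissible for every pair of densities, with no moment, symmetry or smoothness assumption. In dimensions one and two, for data with a power tail of index $\alpha$, some target makes it admissible exactly when $\alpha>d/2$.

Our third result classifies the priors with tails $|\theta|^{-\gamma}$. Let $\kappa$ be the tail index of the new walk. Its Green function suggests the threshold $\gamma\ge d-\min(2,\kappa)$, and this is correct if $\kappa>d/2$ or the target is no heavier than the data. Otherwise $\kappa$ must be replaced by a root of a quadratic, and the corresponding inequality becomes strict. The same exponent gives the best possible decay rate of the risk improvement over the uniform prior.

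\textit{Related work.} In Gaussian models with arbitrary observed and future variances, the uniform-prior rule is admissible exactly when $d\le2$ \citep{Komaki01,GLX06,BGX08}. \citet{LK26} prove the same dichotomy for Gamma models with arbitrary observed and future shapes, and prove inadmissibility for shifted exponential models with $d\ge3$. Theirs is the closest finite-sample work on unequal laws. Their random walk depends on both experiments, but it comes from the beta--gamma decomposition and has finite variance, so its recurrence does not depend on the target. They obtain Bayes improvements, which we do not. \citet{Komaki15} treats unequal laws asymptotically, through a metric built from both Fisher informations. For $f=g$, \citet{TM26} state the stable thresholds and a sufficient condition on power priors; see Remark~\ref{rem:equal}. In point estimation, \citet{Brown66} proved inadmissibility of best invariant estimators for $d\ge3$ under moment conditions, and \citet{Perng70} showed that moment conditions matter in low dimension. Our local perturbation is the Stein-type vector field used by Brown. We also use the method of \citet{Blyth51}, Eaton's idea of bounding the Bayes risk difference by an energy, and the classical proof of Wiener's local inversion lemma.

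\section{Main Results\label{sec:main}}

Section~\ref{sec:model} sets up the problem. Theorem~\ref{thm:main} in Section~\ref{sec:rec} is the recurrence criterion, and Section~\ref{sec:app} applies it. Theorem~\ref{thm:all} in Section~\ref{sec:all} treats arbitrary targets, and Theorem~\ref{thm:power} in Section~\ref{sec:power} treats power priors. All proofs are in the Appendix.

\subsection{Risk difference and tail conditions\label{sec:model}}

Let $f$ and $g$ be probability densities on $\R^d$. Given $\theta\in\R^d$, the variables $X$ and $Y$ are independent with densities $f(\theta-x)$ and $g(y-\theta)$. The sign convention avoids reflections; symmetry is not assumed. A predictive density $\hat p(y|x)$ has risk
\[
\RKL(\theta,\hat p)=\E_\theta\log\frac{g(Y-\theta)}{\hat p(Y|X)} .
\]
It is admissible if no predictive density has risk at most as large everywhere and smaller somewhere. A prior density $\pi$ gives the formal Bayes rule
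\[
\pp(y|x)=\frac1{M^\pi(x)}\int g(y-\theta)f(\theta-x)\pi(\theta)\,d\theta,
\qquad M^\pi(x)=\int f(\theta-x)\pi(\theta)\,d\theta .
\]
For $\pi_U\equiv1$ this is $\pU(y|x)=q(y-x)$, where $q=f*g$. The \emph{gain} of $\hat p$ over $\pp$ is
\[
\Delta(\theta)=\E_\theta\log\frac{\hat p(Y|X)}{\pp(Y|X)} .
\]
It equals $\RKL(\theta,\pp)-\RKL(\theta,\hat p)$ whenever the first risk is finite.

Write $\br x=\max(1,|x|)$, and write $\varphi\asymp\psi$ if $\varphi/\psi$ is bounded above and away from zero. Call $\varphi$ \emph{regular of index} $a>0$ if $\varphi(x)\asymp\br x^{-d-a}L(\br x)$ on $\R^d$, with $L$ positive, continuous and slowly varying. Our tail condition is the following.
\begin{itemize}
\item[(R)] $f$ is regular of index $\alpha$. Either $g$ is regular of index $\beta\le\alpha$, or $g\le Cf$ for a constant $C$, in which case we put $\beta=\alpha$.
\end{itemize}
The second alternative covers lighter targets, including Gaussian ones.

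\subsection{Equivalence between admissibility and recurrence\label{sec:rec}}

Define
\[
J=\frac{f^2}{f*g},\qquad V(r)=\int_{|z|\le r}|z|^2J(z)\,dz,\qquad \kappa=2\alpha-\beta .
\]
Under (R), $J$ is regular of index $\kappa$, and in particular integrable.

\begin{theorem}\label{thm:main}
Under \textup{(R)} the following are equivalent.
\begin{enumerate}
\item[(a)] $\pU$ is admissible.
\item[(b)] The random walk with step density proportional to $J(z)+J(-z)$ is recurrent.
\item[(c)] $\displaystyle\int_1^\infty\frac{dr}{r^{d-1}V(r)}=\infty$.
\end{enumerate}
If they fail, some predictive density has strictly smaller risk than $\pU$ at every $\theta$.
\end{theorem}

The form of $J$ has a simple explanation. A large gap $z=Y-X$ occurs with density $q(z)$. Given such a gap, the probability that $X$ is the outlier is about $f(z)/q(z)$. Only this fraction of the forecast responds to the prior odds between locations near $X$ and near $Y$. The logarithmic score is locally quadratic, so the gap carries weight $q\,(f/q)^2=J$.

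\subsection{Application to stable and Student distributions\label{sec:app}}

\begin{corollary}\label{cor:stable}
Let $f$ and $g$ be isotropic stable densities with indices $\alpha\in(0,2)$ and $\beta_0\in(0,2]$ and arbitrary scales. Then $\pU$ is admissible if and only if
\[
d\le\min\{2,\ \max(\alpha,\,2\alpha-\beta_0)\}.
\]
The same holds for multivariate Student densities with any degrees of freedom $\alpha,\beta_0>0$.
\end{corollary}

The predictive kernel has index $\min(\alpha,\beta_0)$, and Eaton's chain has index $\alpha$. For $(d,\alpha,\beta_0)=(2,\tfrac32,1)$ and for $(1,\tfrac34,\tfrac12)$, both processes are transient and yet $\pU$ is admissible.

\subsection{Arbitrary target noise\label{sec:all}}

The next theorem does not assume (R).

\begin{theorem}\label{thm:all}
Let $g$ be any probability density. Then $\pU$ is inadmissible in each of the following cases:
\begin{enumerate}
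\item[(i)] $d\ge3$ and $f$ is any probability density;
\item[(ii)] $f(x)\ge c\br x^{-3d/2}$ for some $c>0$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:half}
Let $f\asymp\br\cdot^{-d-\alpha}$. There is a density $g$ for which $\pU$ is admissible if and only if $d\le2$ and $\alpha>d/2$.
\end{corollary}

Thus the planar Cauchy law lies exactly on the boundary. Its Stein effect survives every target, which is false for any larger stable index.

\subsection{Power priors\label{sec:power}}

Let $\pi_\gamma(\theta)=\br\theta^{-\gamma}$ with $0\le\gamma\le d$. Call $(d,\alpha,\beta)$ \emph{anomalous} if $\beta<\alpha$ and $\kappa\le d/2$, and put
\[
\sigma=\begin{cases}
\frac12\bigl\{d+\beta-\sqrt{(d+\beta)^2-4\alpha d}\bigr\}&\text{in the anomalous case},\\[2pt]
\kappa&\text{otherwise}.
\end{cases}
\]

\begin{theorem}\label{thm:power}
Assume \textup{(R)} with all slowly varying factors constant, and assume $|x|^{d+\alpha}f(x)\to c_f$ as $|x|\to\infty$.
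\begin{itemize}
\item In the non-anomalous case, $\hat p^{\pi_\gamma}$ is admissible if and only if $\gamma\ge d-\min(2,\kappa)$.
\item In the anomalous case, $\hat p^{\pi_\gamma}$ is admissible if and only if $\gamma\ge d-2$ and $\gamma>d-\sigma$.
\end{itemize}
\end{theorem}

For a Cauchy observation and a $1/2$-stable target in $\R^4$, the condition is $\gamma>(7+\sqrt{17})/4\approx2.78$. The indices $\beta$, $\alpha$ and $\kappa$ would suggest $3.5$, $3$ and $2.5$. In the anomalous case our improvement responds to a distant observation $x$ by adding predictive mass on the ball of radius $|x|^{\alpha/\sigma}$ about the origin. This radius is of smaller order than $|x|$, so a scaling argument misses it.

\begin{corollary}\label{cor:rate}
Under the assumptions of Theorem~\ref{thm:power}, suppose $s_*=\min(2,\sigma)<d$. Some predictive density has gain $\Delta(\theta)\ge c\br\theta^{-s_*}$ over $\pU$, with $c>0$. Conversely, every predictive density that dominates $\pU$ satisfies
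\[
\int\Delta(\theta)\br\theta^{a-d}\,d\theta<\infty\qquad\text{for all }a<s_* .
\]
In particular, the exponent $s_*$ cannot be lowered.
\end{corollary}

\begin{remark}[Reduction to equal noise]\label{rem:equal}
If $f=g$ is regular, then $J\asymp q$, and Theorem~\ref{thm:main} agrees with the criterion stated by \citet{TM26}. For $\alpha\le2$, Theorem~\ref{thm:power} shows that their sufficient condition $\gamma\ge d-\alpha$ is also necessary. For $\alpha>2$ it has to be replaced by $\gamma\ge d-2$. We do not use their entropy--energy identity, which cannot hold as an exact equality. Indeed, for $f=g=\mathcal N(0,1)$ and the prior $\mathcal N(0,v)$, the Bayes risk difference is $\frac12\log\{(2+2v)/(1+2v)\}$, whereas the energy of $\sqrt{M^\pi}$ is a constant multiple of $1/(1+v)$.
\end{remark}

\newpage
\appendix
\centerline{\textbf{\Large Appendix}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

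\section{Perturbations of Bayes predictive densities\label{app:tools}}

Throughout, $\pi=\pi_\gamma$, $s=d-\gamma$ and $\delta=\alpha-\beta$, so that $\kappa=\alpha+\delta$. The uniform prior is the case $\gamma=0$. Positive constants $c,C,N$ may change from line to line.

\subsection{Elementary estimates}

We use Potter's bounds and Karamata's theorem \citep[Section~1.5]{BGT87}. By the former, a regular $\varphi$ satisfies
\begin{equation}\label{eq:potter}
\varphi(y)\le Cn^N\varphi(x)\qquad\text{whenever }n\ge1\text{ and }\br y\ge\br x/n .
\end{equation}
Hence it is \emph{moderate}, meaning positive with $\varphi(x+u)\le C\br u^N\varphi(x)$. Sums, products and quotients of moderate functions are moderate. So is the convolution of a bounded moderate function with a nonzero finite measure. If $\varphi$ is moderate and $j$ is a probability density, then $j*\varphi\ge c\varphi$, and $j*\varphi\asymp\varphi$ if $j$ has all moments. Splitting a convolution integral at $|u|=|x|/2$ gives, for regular $\varphi$ and $\psi$,
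\begin{equation}\label{eq:conv}
\varphi*\psi\asymp\varphi+\psi,\qquad \varphi*\br\cdot^{-a}\asymp\br\cdot^{-a}\quad(0\le a\le d).
\end{equation}
Under (R) it follows that $q\asymp f+g$ is regular of index $\beta$, and that $M^\pi\asymp\pi$.

Under (R) the risk of $\pp$ is finite at every $\theta$. This is because $g$ is bounded, $\pp(y|x)\ge c\,\pi(y)f(y-x)$, and both noises have a logarithmic moment. Without (R), the risk of $\pU$ is a constant that may be infinite. In that case $\pU$ is dominated by $\hat p(y|x)=g(y)$, whose risk at $\theta=0$ is zero. So, in all our theorems, a predictive density with everywhere positive gain proves inadmissibility.

We also need the following facts about $\sigma$:
\begin{equation}\label{eq:sigma}
\alpha\le\sigma\le\kappa,\qquad
a<\alpha+\delta\min\Bigl\{1,\frac a{d-a}\Bigr\}\quad\text{for }0<a<\min(\sigma,d).
\end{equation}
To check them, let $Q(a)=a^2-(d+\beta)a+\alpha d=(\alpha-a)(d-a)+\delta a$. This polynomial is strictly decreasing on $[0,d/2]$, with $Q(0)>0$ and $Q(d/2)=\frac d2(\kappa-\frac d2)$. If $\kappa\le d/2$, then $\sigma$ is its root in $(0,d/2]$. Thus $\sigma=\alpha+\delta\sigma/(d-\sigma)\in[\alpha,\kappa]$, and $\sigma>\alpha$ in the anomalous case. The last inequality in \eqref{eq:sigma} says $Q(a)>0$ when $a<d/2$, and $a<\kappa$ when $a\ge d/2$. Both follow.

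\subsection{Removing the target noise at low frequencies}

\begin{lemma}\label{lem:wiener}
For every density $g$ there are $r_0>0$ and a real $\ell\in L^1$ whose Fourier transform satisfies $\hat\ell\,\hat g=1$ on $\{|\xi|\le r_0\}$. Moreover $|\ell|\le|\chi|*\mathsf n$ for a Schwartz function $\chi$ and a finite measure $\mathsf n$. Under \textup{(R)}, also $|\ell|\le Cq$.
\end{lemma}

\begin{proof}
Take a real even Schwartz function $\chi_1$ with $\hat\chi_1=1$ on the unit ball. Put $\chi=r_0^d\chi_1(r_0\,\cdot)$ and $\psi=\chi-\chi*g$. For small $r_0$,
\[
\|\psi\|_1\le\int\|\chi_1-\chi_1(\cdot-r_0u)\|_1\,g(u)\,du\le\tfrac12 .
\]
Let $\ell=\chi*\sum_{n\ge0}\psi^{*n}$ and $\mathsf n=\sum_{n\ge0}|\psi|^{*n}$. On $\{|\xi|\le r_0\}$ we have $\hat\ell=1/(1-\hat\psi)=1/\hat g$.

Under (R), $|\chi|\le Cf\le Cq$, and hence $|\psi|\le Cq$. Among $n$ vectors with sum $x$, one has length at least $|x|/n$. So \eqref{eq:potter} gives $|\psi|^{*n}\le Cn^{N+1}2^{-n}q$ for $n\ge1$. Sum over $n$ and use \eqref{eq:conv}.
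\end{proof}

Call a bounded continuous function \emph{band-limited} if its Fourier transform is supported in $\{|\xi|\le2r_0/3\}$. Fix an even, strictly positive Schwartz probability density $k$ with $\hat k$ supported in $\{|\xi|\le r_0/3\}$. To obtain one, square a real even Schwartz function with spectrum in $\{|\xi|\le r_0/6\}$, convolve with a Gaussian, and normalize. Put
\[
k_0=\int kf,\qquad j_0=kf/k_0 .
\]
The density $j_0$ has all moments, whatever $f$ is.

A \emph{perturbation} is a bounded measurable function $b(x,\theta)$ such that
\[
\int b(x,\theta)\pi(\theta)f(\theta-x)\,d\theta=0\qquad\text{for all }x .
\]
It is band-limited if every $b(x,\cdot)$ is. With $m_x=\pp(\cdot|x)*|\ell|$, define its first-order gain and its cost by
\[
G_b(\theta)=\int b(x,\theta)f(\theta-x)\,dx,\qquad H_b(x)=\int b(x,\theta)^2m_x(\theta)\,d\theta .
\]

\begin{lemma}\label{lem:tilt}
Let $b$ be a band-limited perturbation. For all small $\varepsilon>0$ there is a predictive density whose gain over $\pp$ satisfies
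\[
\Delta\ge\varepsilon G_b-\varepsilon^2\|\ell\|_1\,f*H_b .
\]
\end{lemma}

\begin{proof}
The function $a(x,y)=\int b(x,y+v)\ell(v)\,dv$ is bounded. Since $\hat\ell\hat g=1$ on a symmetric neighbourhood of the spectrum of $b(x,\cdot)$,
\[
\int a(x,y)g(y-\theta)\,dy=\int b(x,\theta+v)(\ell*g)(v)\,dv=b(x,\theta).
\]
Therefore $\E_\theta a(X,Y)=G_b(\theta)$ and $\int a\,\pp\,dy=0$. By Cauchy--Schwarz, $\int a^2\pp\,dy\le\|\ell\|_1H_b(x)$. Let $\hat p=\pp e^{\varepsilon a}/Z(x)$, where $Z$ normalizes and $\varepsilon\|a\|_\infty\le1$. From $e^t\le1+t+t^2$ for $|t|\le1$ we get $\log Z(x)\le\varepsilon^2\|\ell\|_1H_b(x)$. Take expectations.
\end{proof}

\subsection{Averaging over translations}

The cost in Lemma~\ref{lem:tilt} is spread by $f$ and need not fall where the gain is. For the uniform prior this can be repaired by averaging. Here $m_x(\theta)=m(\theta-x)$, with $m=q*|\ell|$. Let $\mu$ be the probability density proportional to
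\[
k*e^{-|\cdot|}*\sum_{n\ge0}2^{-n}f^{*n}.
\]
Then $\mu>0$, $f*\mu\le2\mu$ and $\mu(x-u)\ge e^{-|u|}\mu(x)$.

\begin{lemma}\label{lem:avg}
Let $\pi=\pi_U$. Let $b$ be a perturbation with $G_b\ge c\,j*H_b$ for some probability measure $j$. Suppose that $\bar b(x,\theta)=\int b(x-u,\theta-u)\mu(u)\,du$ is band-limited. Then some predictive density has gain $\Delta\ge c'\mu*G_b$, with $c'>0$.
\end{lemma}

\begin{proof}
The function $\bar b$ is a perturbation and $G_{\bar b}=\mu*G_b$. By Jensen's inequality, $H_{\bar b}\le\mu*H_b$. Since $j*\mu\ge c\mu$,
\[
f*H_{\bar b}\le2\mu*H_b\le C\mu*j*H_b\le CG_{\bar b}.
\]
Apply Lemma~\ref{lem:tilt} with $\varepsilon$ small.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

We first show that (b) and (c) are equivalent. We then construct an improvement in the transient case. Finally we bound the Bayes risk difference and prove admissibility in the recurrent case. The lemmas of the last part are stated for all $\pi_\gamma$, because Theorem~\ref{thm:power} needs them too.

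\subsection{The integral test\label{app:test}}

By \citet{CF51}, a walk with symmetric step density $K$ is transient if and only if $\int_{|\xi|\le1}d\xi/(1-\hat K(\xi))<\infty$. Suppose $K\asymp J$, and let $r=1/|\xi|\ge1$. Karamata's theorem gives
\[
\int_{|z|>r}J\le C\int_{r/2<|z|\le r}J\le Cr^{-2}V(r).
\]
Hence $1-\hat K(\xi)\le Cr^{-2}V(r)$. The reverse bound follows from $1-\cos(\xi\cdot z)\ge c(\xi\cdot z)^2$ on $\{|z|\le r\}$, because $J$ is comparable to a radial function. In polar coordinates, the walk is therefore recurrent if and only if (c) holds.

\subsection{Transience implies inadmissibility}

\begin{lemma}\label{lem:trans}
Let $f$ and $g$ be arbitrary. Let $\omega>0$ be bounded and continuous, with spectrum in $\{|\xi|\le r_0/3\}$, such that $\omega m\le Cf$ and $j=\omega f$ is a probability density. If the walk with step density $K=j*j(-\,\cdot)$ is transient, then some predictive density has everywhere positive gain over $\pU$.
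\end{lemma}

\begin{proof}
Let $\mathbb B$ be the unit ball. By transience and the strong Markov property, $\sum_{n\ge0}K^{*n}*1_{\mathbb B}$ is bounded. A positive multiple $U$ of this function satisfies $0\le U\le\frac12$ and $U-K*U=c1_{\mathbb B}$. Put $W=U-U^2/2$ and
\[
\Gamma(\theta)=\int K(z)\{W(\theta+z)-W(\theta)\}^2dz .
\]
Expanding the square, and noting that increments of $W$ are no larger than those of $U$, we get
\begin{equation}\label{eq:super}
W-K*W=(1-U)(U-K*U)+\tfrac12\int K(z)\{U(\cdot+z)-U\}^2dz\ \ge\ c1_{\mathbb B}+\tfrac12\Gamma .
\end{equation}
Let $\overline W(x)$ and $S(x)$ be the mean and variance of $W(x+u)$ when $u$ has density $j$. Then
\[
b(x,\theta)=\omega(\theta-x)\{W(\theta)-\overline W(x)\}
\]
is a perturbation with $G_b=W-K*W$. Since $\omega^2m\le Cj$, we have $H_b\le CS$. A variance is at most the second moment about any point, so
\[
(j*S)(\theta)\le\iint j(u)j(u')\{W(\theta-u+u')-W(\theta)\}^2du\,du'=\Gamma(\theta).
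\]
By \eqref{eq:super}, $G_b\ge c\,j*H_b$ and $\mu*G_b>0$. Finally,
\[
\bar b(x,\theta)=\omega(\theta-x)\{(\mu*W)(\theta)-(\mu*\overline W)(x)\}
\]
is band-limited, since each factor has spectrum in $\{|\xi|\le r_0/3\}$. Lemma~\ref{lem:avg} applies.
\end{proof}

Under (R), take $\omega$ proportional to $k*(f/q)$, so that $\omega\asymp f/q$. Lemma~\ref{lem:wiener} gives $m\le Cq$, and hence $\omega m\le Cf$. Also $j\asymp J$, so $K\asymp J$ by \eqref{eq:conv}. If (c) fails, this walk is transient by Section~\ref{app:test}. Thus (a) fails, and the last assertion of Theorem~\ref{thm:main} holds.

\subsection{An upper bound for the Bayes risk difference}

Assume (R) for the rest of this section. For a positive function $h$, define
\begin{align*}
w(x,\theta)&=\min\Bigl\{1,\ \Bigl(1+\frac{\pi(\theta)}{\pi(x)}\Bigr)\frac{f(\theta-x)}{q(\theta-x)}\Bigr\},\\
\mathcal D(h)&=\iint\pi(\theta)f(\theta-x)\,|h(\theta)-h(x)|\,
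\log\Bigl(1+w(x,\theta)\frac{|h(\theta)-h(x)|}{h(x)}\Bigr)\,d\theta\,dx .
\end{align*}

\begin{lemma}\label{lem:regret}
There is a constant $C_0$ with the following property. If $\hat p\ge\pp/2$ has gain $\Delta$, and $h>0$ is bounded with $\int\pi h<\infty$, then
\begin{equation}\label{eq:regret}
\int\Delta\,\pi h\,d\theta\le C_0\mathcal D(h).
\end{equation}
\end{lemma}

\begin{proof}
Fix $x$ and put
\[
F(\theta)=\pi(\theta)f(\theta-x),\quad r(\theta)=\frac{h(\theta)}{h(x)}-1,\quad P=F*g,\quad S=(Fr)*g .
\]
By Tonelli's theorem, the left side of \eqref{eq:regret} equals $\int h(x)I(x)\,dx$, where
\[
I(x)=\int(P+S)\log(\hat p/\pp)\,dy .
\]
Let $\Phi(a)=a\log a-a+1$ and $\Psi(u)=|u|\log(1+|u|)$. Then $\Psi$ is convex, and $\Phi(1+u)\le2\Psi(u)$ for $u\ge-1$. Use $a\log b\le\Phi(a)+b-1$ with $a=1+S/P$ and $b=\hat p/\pp$. Since $\int P\,(b-1)\,dy=0$, we obtain
\[
I(x)\le2\int P\,\Psi(S/P)\,dy .
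\]

If $g\le Cf$, let $F_1=F$. Otherwise let $F_1=F+\pi(x)g(\cdot-x)$. In both cases $F/F_1\le Cw(x,\cdot)$, because $q\asymp f+g$. In both cases also $P_1:=F_1*g\le CP$. Indeed, in the second case $g*g\le Cg$, and restricting the integral that defines $P$ to $|\theta-x|\le1$ gives $P(y)\ge c\,\pi(x)g(y-x)$. These constants do not depend on $x$. Jensen's inequality for the probability measure $F_1(\theta)g(y-\theta)\,d\theta/P_1(y)$ now gives
\[
I(x)\le C\int P_1\Psi(S/P_1)\,dy\le C\int F_1\Psi(Fr/F_1)\,d\theta\le C\int F|r|\log(1+w|r|)\,d\theta .
\]
Multiply by $h(x)$ and integrate.
\end{proof}

The test functions we need decay too slowly for $\pi h$ to be integrable, and an abrupt truncation is too costly. We therefore steepen their tails in small steps. For $\lambda>0$, let $\mathcal H_\lambda$ be the class of functions $h\asymp\br\cdot^{-\lambda}$ such that $\log h(x)$ is a Lipschitz function of $\log\br x$.

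\begin{lemma}\label{lem:improper}
Let $\hat p\ge\pp/2$ have gain $\Delta\ge0$, and put $\lambda_*=\max\{0,s-\min(2,\sigma)\}$. For every $\lambda>\lambda_*$ and $h\in\mathcal H_\lambda$, we have $\mathcal D(h)<\infty$ and \eqref{eq:regret} holds.
\end{lemma}

\begin{proof}
For $h\in\mathcal H_\lambda$, $\varepsilon>0$ and $R\ge1$, put $h_R=h\,\br{\cdot/R}^{-\varepsilon}\in\mathcal H_{\lambda+\varepsilon}$.

\emph{Claim.} For each $\lambda_0>\lambda_*$ there is $\varepsilon\in(0,\lambda_0-\lambda_*)$ such that, for each $\lambda\in(\lambda_0-\varepsilon,\lambda_0]$ and $h\in\mathcal H_\lambda$, the integrands of $\mathcal D(h_R)$ have an integrable majorant independent of $R$.

Write $z=\theta-x$ and $\eta=\gamma+\lambda$. On the set $\br\theta\ge\br x/2$ we have $\pi(\theta)\le C\pi(x)$, $w\le Cf(z)/q(z)$, and
\[
|h_R(\theta)-h_R(x)|\le Ch_R(x)\min(1,|z|/\br x).
\]
Using $\log(1+u)\le u$, the integrand is at most $C\br x^{-\eta}\min(1,|z|^2/\br x^2)J(z)$. Its integral in $z$ is $O(\br x^{-\eta-a})$ for every $a<\min(2,\kappa)$. This is integrable in $x$ for a suitable $a$, since $\eta+\min(2,\kappa)>d$.

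On the set $\br\theta<\br x/2$ we have $|z|\asymp|x|$. With $\varrho=\br x/\br\theta$,
\begin{gather*}
|h_R(\theta)-h_R(x)|\le Ch_R(\theta)\le C\br\theta^{-\lambda},\qquad
h_R(\theta)/h_R(x)\le C\varrho^\lambda|x|^\varepsilon,\\
w\le C\varrho^\gamma|x|^{-\delta+\varepsilon},\qquad f(z)\le C|x|^{-d-\alpha+\varepsilon}.
\end{gather*}
For $\tau\in(0,1]$ we have $\log(1+u)\le u^\tau/\tau$. So the integrand is at most
\[
C\br\theta^{-(1+\tau)\eta}\,|x|^{-d-\alpha-\tau\delta+\tau\eta+3\varepsilon}.
\]
This is integrable on the set provided that
\begin{equation}\label{eq:tau}
\max(d-\eta,\tau\eta)+3\varepsilon<\alpha+\tau\delta .
\end{equation}
Let $\eta_0=\gamma+\lambda_0$. If $\eta_0\ge d$, choose $\tau$ small. Otherwise $0<d-\eta_0<\min(\sigma,d)$, and we choose $\tau=\min\{1,(d-\eta_0)/\eta_0\}$ and use \eqref{eq:sigma}. In both cases \eqref{eq:tau} holds at $\eta=\eta_0$ and $\varepsilon=0$. The claim follows by continuity.

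By the claim, $\mathcal D(h_R)\to\mathcal D(h)<\infty$ as $R\to\infty$. By Lemma~\ref{lem:regret}, \eqref{eq:regret} holds on $\mathcal H_\lambda$ for all $\lambda>d$. Let $\lambda_0$ be the least number in $[\lambda_*,d]$ such that it holds for all $\lambda>\lambda_0$. Suppose $\lambda_0>\lambda_*$, and take $\varepsilon$, $\lambda$ and $h$ as in the claim. Then \eqref{eq:regret} holds for $h_R$, since $\lambda+\varepsilon>\lambda_0$. It passes to $h$ by monotone convergence on the left. This contradicts the minimality of $\lambda_0$.
\end{proof}

\subsection{Recurrence implies admissibility}

For $\tau\in[0,1]$, $\lambda>0$ and $r\ge1$, put
\[
T(r)=\int_{|z|>r/2}f(z)\Bigl(\frac{f(z)}{q(z)}\Bigr)^{\tau}|z|^{\tau\gamma+3\lambda}\,dz\ \int_{|u|\le r}\br u^{-(1+\tau)\gamma-3\lambda}\,du .
\]

\begin{lemma}\label{lem:blyth}
Let $s\le\min(2,\sigma)$. Suppose that, for some $\tau$ and $\lambda$, a positive continuous function $\zeta$ on $[0,\infty)$ satisfies
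\[
r^{s-2}V(r)+T(r)\le C\zeta(\log r),\qquad \zeta(t+t')\le Ce^{\lambda t'/2}\zeta(t),\qquad\int_0^\infty\frac{dt}{\zeta(t)}=\infty
\]
for all $r\ge1$ and $t,t'\ge0$. Then $\pp$ is admissible.
\end{lemma}

\begin{proof}
1. \emph{Test functions.} Let $I_n=\int_0^n1/\zeta$. Let $v_0(t)$ equal $1$ for $t\le0$, $I_n^{-1}\int_t^n1/\zeta$ for $0\le t\le n$, and $0$ for $t\ge n$. Put
\[
v(t)=\int_0^\infty\lambda e^{-\lambda t'}v_0(t-t')\,dt',\qquad h_n(x)=v(\log\br x)^2 .
\]
Then $v_0\le v\le1$ and $v'=\lambda(v_0-v)\in[-\lambda v,0]$. For $t\ge n$, $v(t)$ is a positive multiple of $e^{-\lambda t}$. Hence $h_n\in\mathcal H_{2\lambda}$, and $h_n\to1$ pointwise. By Jensen's inequality and the growth bound on $\zeta$,
\begin{equation}\label{eq:energy}
\int_0^\infty v'^2\zeta\,dt\le C\int_0^\infty v_0'^2\zeta\,dt=C/I_n\to0 .
\end{equation}

2. \emph{Their cost.} Write the unordered pair $\{x,\theta\}$ as $\{u,u+z\}$, with $\varrho=\br{u+z}/\br u\ge1$. The bound $|v'|\le\lambda v$ and Cauchy--Schwarz give
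\[
\frac{\{h_n(\theta)-h_n(x)\}^2}{h_n(x)}\le4\varrho^{2\lambda}\log\varrho\int_{\log\br u}^{\log\br{u+z}}v'^2\,dt .
\]
Using $\log(1+a)\le a$ and Tonelli's theorem, we get $\mathcal D(h_n)\le4\int_0^\infty v'(t)^2E(e^t)\,dt$. Here $E(r)$ is the integral of $\pi(\theta)f(\theta-x)\,w\,\varrho^{2\lambda}\log\varrho$ over the pairs with $\br u\le r\le\br{u+z}$.

If $|z|\le r/2$, then $u$ lies in a shell of volume at most $Cr^{d-1}|z|$. On this shell $\varrho\le1+2|z|/r$ and $\pi(\theta)f(\theta-x)w\le Cr^{-\gamma}J(z)$. These pairs contribute at most $Cr^{s-2}V(r)$.

If $|z|>r/2$, then $\varrho\le3|z|/\br u$, $\pi(\theta)\le\br u^{-\gamma}$, $w\le C\{\varrho^\gamma f(z)/q(z)\}^\tau$ and $\log\varrho\le\varrho^\lambda/\lambda$. These pairs contribute at most $CT(r)$.

So $E(e^t)\le C\zeta(t)$, and $\mathcal D(h_n)\to0$ by \eqref{eq:energy}.

3. \emph{Conclusion.} Let $\tilde p$ have risk at most that of $\pp$ everywhere, and put $\hat p=(\tilde p+\pp)/2$. By strict concavity of the logarithm, the gain $\Delta$ of $\hat p$ is nonnegative, and $\Delta(\theta)=0$ only if $\tilde p=\pp$ almost surely under $\theta$. Lemma~\ref{lem:improper} applies with $\lambda_*=0$. By Fatou's lemma,
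\[
\int\Delta\,\pi\,d\theta\le C_0\liminf_n\mathcal D(h_n)=0 .
\]
Thus $\Delta=0$ almost everywhere. Since $\int f(\theta-x)g(y-\theta)\,d\theta=q(y-x)>0$, it follows that $\tilde p=\pp$ for almost all $(x,y)$. The two risks then agree at every $\theta$.
\end{proof}

Now let $\gamma=0$ and assume (c). Put $\zeta(\log r)=r^{d-2}V(r)$, so that (c) reads $\int_0^\infty1/\zeta=\infty$. By Karamata's theorem, $r^{d-2}V(r)$ is comparable to a regularly varying function of index $d-\min(2,\kappa)$. Condition (c) forces this index to be at most zero. Therefore $\sigma=\kappa$ and $s=d\le\min(2,\sigma)$, and Potter's bounds give the growth condition on $\zeta$. Take $\tau=1$ and $\lambda=1/4$, so that $3\lambda<d\le\kappa$. By Karamata's theorem again,
\[
T(r)\le Cr^{d-3\lambda}\int_{|z|>r/2}J(z)|z|^{3\lambda}dz\le Cr^d\int_{r/2<|z|\le r}J\le Cr^{d-2}V(r).
\]
Lemma~\ref{lem:blyth} gives (a). This proves Theorem~\ref{thm:main}.\qed

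\section{Proof of Theorem \ref{thm:all}\label{app:all}}

\begin{proof}[Proof of (i)]
Let $\bar u$ and $\Sigma$ be the mean and covariance matrix of $j_0$. The matrix $\Sigma$ is nonsingular because $j_0$ is a density. For $L\ge1$ put $v(x)=-x/(L^2+|x|^2)$ and
\begin{equation}\label{eq:local}
b(x,\theta)=k_0^{-1}k(\theta-x)\,(\theta-x-\bar u)^{\top}\Sigma^{-1}v(x).
\end{equation}
This is a band-limited perturbation for $\pi_U$, and $H_b\le C|v|^2\le C/(L^2+|x|^2)$. Uniformly in $L$, Taylor's formula gives
\[
v(\theta-u)=v(\theta)-Dv(\theta)u+O\bigl(\br u^5(L+|\theta|)^{-3}\bigr).
\]
Consequently,
\begin{equation}\label{eq:div}
G_b(\theta)=\int j_0(u)(u-\bar u)^{\top}\Sigma^{-1}v(\theta-u)\,du=-\operatorname{div}v(\theta)+O\bigl((L+|\theta|)^{-3}\bigr).
\end{equation}
Now $-\operatorname{div}v(\theta)\ge(d-2)/(L^2+|\theta|^2)$. So, for large $L$, we have $G_b>0$ and $G_b\ge cH_b$. The average $\bar b$ is \eqref{eq:local} with $\mu*v$ in place of $v$, and is band-limited. Apply Lemma~\ref{lem:avg} with $j$ the point mass at zero.
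\end{proof}

\begin{proof}[Proof of (ii)]
Put $f_0=\br\cdot^{-3d/2}$ and $\bar m=f_0+f_0*\mathsf n*q$. The function $\bar m$ is moderate and integrable, and $m\le C\bar m$ by Lemma~\ref{lem:wiener}. In Lemma~\ref{lem:trans} take $\omega$ proportional to $k*(f_0/\bar m)$. Then $\omega\asymp f_0/\bar m\le1$, so $\omega m\le Cf$ and $j\ge cf_0^2/\bar m$. This lower bound is moderate, so also $K\ge cf_0^2/\bar m$.

It remains to prove transience. For $n\ge0$, let $A_n=\{2^n\le|z|<2^{n+1}\}$ and $2^{-n-1}<|\xi|\le2^{-n}$. By Cauchy--Schwarz,
\[
1-\hat K(\xi)\ge c\int_{A_n}(\xi\cdot z)^2\frac{f_0^2}{\bar m}\,dz
\ge c\,\frac{\bigl(\int_{A_n}|\xi\cdot z|f_0\,dz\bigr)^2}{\int_{A_n}\bar m}
\ge\frac{c\,2^{-nd}}{\int_{A_n}\bar m}.
\]
Hence $\int_{|\xi|\le1}d\xi/(1-\hat K(\xi))\le C\sum_n\int_{A_n}\bar m<\infty$.
\end{proof}

\section{Proof of Corollaries \ref{cor:stable} and \ref{cor:half}}

Suppose $J\asymp\br\cdot^{-d-\kappa}$. Then $V(r)$ has order $r^{2-\kappa}$, $1+\log r$ or $1$, according as $\kappa<2$, $\kappa=2$ or $\kappa>2$. So (c) holds exactly when $d\le\min(2,\kappa)$.

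An isotropic stable density of index $\alpha<2$ is positive, continuous, and asymptotic to a positive multiple of $|x|^{-d-\alpha}$ \citep{BG60}. A Student density with $\alpha$ degrees of freedom is comparable to $\br\cdot^{-d-\alpha}$. Thus (R) holds in Corollary~\ref{cor:stable} with $\beta=\min(\alpha,\beta_0)$, and that corollary follows.

In Corollary~\ref{cor:half}, necessity follows from Theorem~\ref{thm:all}. For sufficiency, take a Student target with $\min(\alpha,2\alpha-d)$ degrees of freedom, so that $\kappa\ge d$.\qed

\section{Proof of Theorem \ref{thm:power} and Corollary \ref{cor:rate}}

In terms of $s=d-\gamma$, we must show that $\pp$ is admissible exactly when $s\le2$ and $s\le\sigma$, the second inequality being strict in the anomalous case.

\subsection{Sufficiency}

Assume these conditions. We apply Lemma~\ref{lem:blyth} with $\zeta(t)=1+t$. Since $s\le\min(2,\kappa)$, we have $r^{s-2}V(r)\le C(1+\log r)$. So it suffices to make $T$ bounded.

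If $s=0$, take $\tau=0$ and $3\lambda<\alpha$. If $s>0$, there is $\tau\in[0,1]$ with
\[
\tau\gamma<s\le\alpha+\tau\delta .
\]
Indeed, $\tau=0$ works if $\delta=0$, and $\tau=1$ works if $s>d/2$. In the remaining case $\delta>0$ and $s\le d/2$, which forces $s<\sigma$. Then any $\tau$ slightly below $s/\gamma$ works, by \eqref{eq:sigma}. Choose $\lambda$ with $\tau\gamma+3\lambda<s$. Evaluating the two integrals gives
\[
T(r)\le Cr^{\tau\gamma+3\lambda-\alpha-\tau\delta}\,r^{s-\tau\gamma-3\lambda}\le C .
\]

\subsection{Long-range perturbations}

From now on $s>0$. Since $g*|\ell|\le Cq$ and $M^\pi\asymp\pi$,
\begin{equation}\label{eq:mx}
m_x(\theta)\le\frac C{\pi(x)}\int\pi(u)f(u-x)q(\theta-u)\,du\le C\Bigl\{\frac{\pi(\theta)}{\pi(x)}f(\theta-x)+q(\theta-x)\Bigr\}.
\end{equation}
For the second inequality, split the integral at $|u-x|=|\theta-x|/2$ and use \eqref{eq:potter} and \eqref{eq:conv}.

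Let $\phi_R=k*1_{\{|\cdot|\le R\}}$. This function is band-limited and $0<\phi_R\le1$. For $|\theta|\ge2R\ge2$ it is at most $C_N|\theta|^{-N}$, for every $N$. Let $\Omega$ be the surface area of the unit sphere. Then $\int\phi_R\,\pi=\int_{|u|\le R}k*\pi$ is at most $CR^s$ for $R\ge1$, and is asymptotic to $\Omega R^s/s$ as $R\to\infty$.

Let $A(x)\ge0$ be bounded, and let $R=R(x)$ satisfy $1\le R(x)\le|x|/4$ wherever $A(x)>0$. Define
\begin{equation}\label{eq:long}
b(x,\theta)=A(x)\Bigl\{\phi_{R}(\theta)-B(x)\frac{k(\theta-x)}{k_0}\Bigr\},\qquad
B(x)=\frac{\int\phi_{R}(\theta)\pi(\theta)f(\theta-x)\,d\theta}{\int j_0(u)\pi(x+u)\,du},
\end{equation}
with $b=0$ where $A=0$. The denominator of $B$ is comparable to $\pi(x)$ and asymptotic to it. In the numerator, the region $|\theta|>|x|/2$ contributes $O(|x|^{-N})$, and the region $2R<|\theta|\le|x|/2$ contributes $O(R^{-N}|x|^{-d-\alpha})$. Therefore
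\begin{equation}\label{eq:B}
\begin{aligned}
B(x)&\le CR^s|x|^{-s-\alpha},\\
B(x)&\sim\frac{c_f\Omega}{s}R^s|x|^{-s-\alpha}\qquad\text{if }R\to\infty\text{ and }R/|x|\to0 .
\end{aligned}
\end{equation}
In particular $B$ is bounded, and $b$ is a band-limited perturbation. By \eqref{eq:mx} and the same splitting,
\begin{equation}\label{eq:H}
H_b(x)\le CA(x)^2\bigl\{R^s|x|^{-s-\alpha}+R^d|x|^{-d-\beta}\bigr\}.
\end{equation}
The constants in \eqref{eq:B} and \eqref{eq:H} do not depend on $A$ or $R$. Finally,
\begin{equation}\label{eq:G}
G_b=G^+-j_0*(AB),\qquad G^+(\theta)=\int A(x)\phi_{R(x)}(\theta)f(\theta-x)\,dx\ge0 .
\end{equation}
Because $j_0$ has all moments, convolution with $j_0$ preserves power bounds at infinity for bounded functions, including their asymptotic constants.

The next lemma shows that only large $\theta$ matter.

\begin{lemma}\label{lem:patch}
Let $0<\nu\le s$. Suppose a band-limited perturbation $b$ satisfies
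\[
\liminf_{|\theta|\to\infty}|\theta|^\nu G_b(\theta)>0,\qquad H_b\le C\br\cdot^{-\nu}.
\]
Then some predictive density has gain $\Delta\ge c\br\cdot^{-\nu}$ over $\pp$.
\end{lemma}

\begin{proof}
The function $G_b$ is bounded, and $G_b\ge c\br\cdot^{-\nu}$ outside some ball $\mathbb B_1$. For $L\ge16$, let $b_L$ be given by \eqref{eq:long} with $R=1$ and
\[
A(x)=\frac{|x|^\alpha}{\log L}\,1_{\{4\le|x|\le L\}} .
\]
By \eqref{eq:B} and \eqref{eq:G}, $G_{b_L}\ge c_11_{\mathbb B_1}-C\br\cdot^{-s}/\log L$, where $c_1>0$ and $C$ do not depend on $L$. Put $b'=b+nb_L$ with $nc_1\ge\|G_b\|_\infty+1$, and then take $L$ large. We obtain $G_{b'}\ge c\br\cdot^{-\nu}$. The function $H_{b_L}$ is bounded and has compact support, so $f*H_{b'}\le C\br\cdot^{-\nu}$ by \eqref{eq:conv}. Apply Lemma~\ref{lem:tilt}.
\end{proof}

\subsection{Necessity}

If the conditions of the theorem fail, at least one of the following three cases occurs.

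1. \emph{The case $s>2$.} Use \eqref{eq:local} with $L=1$, replacing $\bar u$ by the mean $\bar u(x)$ of the density proportional to $j_0(u)\pi(x+u)$. Since $\bar u(x)$ is bounded, this is a band-limited perturbation for $\pi$, and $H_b\le C\br\cdot^{-2}$. For $|x|\ge2$,
\[
\frac{\pi(x+u)}{\pi(x)}=1-\gamma\frac{x\cdot u}{|x|^2}+O\Bigl(\frac{\br u^N}{|x|^2}\Bigr),
\qquad\text{so}\qquad
\bar u(x)-\bar u=-\gamma\frac{\Sigma x}{|x|^2}+O(|x|^{-2}).
\]
The replacement subtracts from \eqref{eq:div} the convolution of $j_0$ with the bounded function
\[
(\bar u(x)-\bar u)^\top\Sigma^{-1}v(x)=\gamma|x|^{-2}+O(|x|^{-3}).
\]
Hence $|\theta|^2G_b(\theta)\to d-2-\gamma>0$. Lemma~\ref{lem:patch} applies with $\nu=2$.

2. \emph{The case $s>\kappa$.} Use \eqref{eq:long} with $R(x)=|x|/\Lambda$ and $A(x)=|x|^{-\delta}1_{\{|x|\ge\Lambda\}}$, where $\Lambda\ge4$. For $|\theta|\ge1$, integrating over $|x|\ge2\Lambda|\theta|$ gives $G^+(\theta)\ge c\Lambda^{-\kappa}|\theta|^{-\kappa}$. By \eqref{eq:B}, $j_0*(AB)\le C\Lambda^{-s}\br\cdot^{-\kappa}$. Neither constant depends on $\Lambda$, so the first term prevails when $\Lambda$ is large. By \eqref{eq:H},
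\[
H_b\le C\br\cdot^{-2\delta-\beta}=C\br\cdot^{-\kappa}.
\]
Lemma~\ref{lem:patch} applies with $\nu=\kappa$.

3. \emph{The anomalous case with $s\ge\sigma$.} Put $\rho=\alpha/\sigma<1$. Use \eqref{eq:long} with $R(x)=|x|^\rho$ and with $A$ the indicator of $\{|x|^{1-\rho}\ge4\}$. The definition of $\rho$ and the equation $Q(\sigma)=0$ give
\begin{equation}\label{eq:exp}
\alpha+(1-\rho)s\ge\sigma,\qquad d+\beta-\rho d=\sigma .
\end{equation}
So $H_b\le C\br\cdot^{-\sigma}$ by \eqref{eq:H}.

Fix $\varepsilon>0$ and let $|\theta|\to\infty$. Uniformly over $|x|^\rho\ge(1+\varepsilon)|\theta|$, we have $\phi_{R(x)}(\theta)\to1$ and $f(\theta-x)\sim c_f|x|^{-d-\alpha}$. Integrate over this set and then let $\varepsilon\to0$. Together with \eqref{eq:B} and \eqref{eq:exp}, this gives
\[
\liminf_{|\theta|\to\infty}|\theta|^\sigma G^+(\theta)\ge\frac{c_f\Omega}{\alpha},\qquad
\limsup_{|\theta|\to\infty}|\theta|^\sigma\{j_0*(AB)\}(\theta)\le\frac{c_f\Omega}{\sigma}.
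\]
Since $\alpha<\sigma$, Lemma~\ref{lem:patch} applies with $\nu=\sigma$. This includes the endpoint $s=\sigma$, and proves Theorem~\ref{thm:power}.\qed

\subsection{Proof of Corollary \ref{cor:rate}}

Take $\gamma=0$, so that $s=d>s_*$. One of the three cases above applies with $\nu=s_*$, which gives the lower bound. Conversely, let $\tilde p$ dominate $\pU$ with gain $\Delta$. The gain of $(\tilde p+\pU)/2$ is at least $\Delta/2$. Apply Lemma~\ref{lem:improper} to this rule with $h=\br\cdot^{a-d}$, noting that $d-a>d-s_*=\lambda_*$.\qed

\end{document}
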